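# Sharp large deviations of the $L_1$ error on partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $J_n$ be the $L_1$ distance between a distribution and the empirical distribution of $n$ observations, both restricted to a finite or countable partition whose largest cell probability tends to zero. For fixed $\varepsilon$ with $\limsup \mathbf EJ_n<\varepsilon<2$, we determine $\mathbf P\{J_n>\varepsilon\}$ up to a bounded factor, with no condition on the number of cells. We determine it up to a factor $1+o(1)$ under a further condition on the mass of the cells with expected count at most one. This condition holds whenever there are $o(n)$ cells. The formula is a sum of saddle-point terms, and it reduces to one term when the largest cell probability is $o(n^{-1/2})$. For $m$ equiprobable cells with $m\to\infty$ and $m\log n=o(n)$, the constants are explicit.

*MSC:* 62G10; 60F10

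*Keywords:* Sharp large deviations; Partitions; Total variation; Goodness-of-fit; Saddle point; Local limit theorem

## 1. Introduction

Suppose that we wish to test whether independent observations $X_1,\dots,X_n$ have a given distribution $\mu$ on $\mathbb R^d$. Write $\mu_n$ for their empirical measure, and let $\{A_{n,j}\}$ be a partition into $m_n\le\infty$ cells of positive probability. The test of Györfi and van der Meulen (1991) rejects for large values of

$$J_n=\sum_j|\mu(A_{n,j})-\mu_n(A_{n,j})|.$$

Its size at a fixed threshold $0<\varepsilon<2$ is $\mathbf P\{J_n>\varepsilon\}$, computed under $\mu$. Throughout, put $x=\varepsilon/2$ and

$$G(p)=(p-x)\log\frac{p-x}{p}+(1-p+x)\log\frac{1-p+x}{1-p},\qquad x<p<1.$$

We have

$$G''(p)=\frac{x^2}{p^2(p-x)}+\frac{x^2}{(1-p)^2(1-p+x)}>0,$$

and $G'$ runs from $-\infty$ to $\infty$. Hence $G$ has a unique minimizer $p_*$. Put $g(\varepsilon)=G(p_*)$.

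The main theorem of Beirlant, Devroye, Györfi and Vajda (2001) states that if

$$\max_j\mu(A_{n,j})\to0\tag{1}$$

and

$$m_n\log n/n\to0,\tag{2}$$

then

$$\frac1n\log\mathbf P\{J_n>\varepsilon\}\to-g(\varepsilon).\tag{3}$$

This gives the Bahadur slope of the test, but it fixes the size only up to a factor $e^{o(n)}$.

A union bound over all unions of cells gives $\mathbf P\{J_n>\varepsilon\}\le2^{m_n}e^{-ng(\varepsilon)}$, so (2) can be relaxed to $m_n=o(n)$. For bounds of this type see Weissman et al. (2003) and Biau and Györfi (2005), and for other finite-sample bounds see Mardia et al. (2020). Berend et al. (2014) studied the exponent for a fixed discrete distribution.

When $m_n$ is of order $n$, logarithmic large deviation results for sums of functions of the cell counts are due to Ronzhin (1984); see also Gamboa et al. (2012). Approximations with relative error $o(1)$ for such sums were obtained by Ivchenko and Mirakhmedov (1995) and Mirakhmedov (2020, 2022). They concern moderate deviations. For $m_n$ of order $n$ they reach $o(\sqrt n)$ standard deviations, whereas a fixed $\varepsilon$ is at least of order $\sqrt n$ standard deviations from the mean. We know of no earlier asymptotic equivalent of $\mathbf P\{J_n>\varepsilon\}$ for general partitions with $m_n\to\infty$.

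Here we keep (1), drop (2), and assume that

$$\limsup_{n\to\infty}\mathbf EJ_n<\varepsilon.\tag{4}$$

Some such condition is needed, since the probability tends to one if $\varepsilon<\liminf\mathbf EJ_n$. Under (1) and (4), Theorem 1 gives the probability up to a bounded factor. Theorem 2 identifies that factor under condition (19) on the smallest cells. Both (4) and (19) follow from $m_n=o(n)$. Thus (3) is sharpened to an asymptotic equivalence under its original hypotheses and well beyond them. Section 4 evaluates the formula for equiprobable cells satisfying (2).

We use Poissonization, the exponential tilting of Bahadur and Ranga Rao (1960), and smoothing as in Stone (1965). The difficulty is that under the tilt a cell with a large expected count becomes a mixture of two distant Poisson laws. The covariance matrix of the resulting sum can then have eigenvalues of different orders, and the largest cells do not average out. We fix the signs of the errors in the largest cells and prove a local limit theorem for what remains.

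## 2. The $L_1$ error

Put $\lambda_j=n\mu(A_{n,j})$ and $h(t)=e^t-1-t$, and let the $Z_j$ be independent Poisson$(\lambda_j)$ variables. Choose any sequence $\ell=\ell_n$ with

$$\ell/\log n\to\infty,\qquad \ell/\sqrt n\to0.$$

Let $L=\{j:\lambda_j>\ell\}$ and $S=\{j:\lambda_j\le\ell\}$, so that $|L|\le n/\ell$. For $B\subset L$, let $y_B$ and $z_B$ be the total $\mu$-measures of the cells in $B$ and in $L\setminus B$. Define

$$K_B(\alpha,\beta)=\sum_{j\in S}\log\mathbf Ee^{\alpha(\lambda_j-Z_j)_++\beta(Z_j-\lambda_j)_+}+ny_Bh(-\alpha)+nz_Bh(\beta),$$

$$F_B(\alpha,\beta)=(\alpha+\beta)nx-K_B(\alpha,\beta).$$

Given $\eta>0$, call $B$ *admissible* if $y_B\le1-\eta$ and $z_B\le1-x-\eta$. Let $\mathcal B_n$ be the class of admissible sets. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$ for large $n$, and $a_n\sim b_n$ if $a_n/b_n\to1$.

**Theorem 1.** *Let $0<\varepsilon<2$, assume (1) and (4), and fix a sufficiently small $\eta>0$. For large $n$ and every $B\in\mathcal B_n$, the function $F_B$ has a unique maximizer $(\alpha_B,\beta_B)$, which lies in a fixed compact subset of $(0,\infty)^2$. Put*

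$$I_B=F_B(\alpha_B,\beta_B),\qquad s_B=\alpha_B+\beta_B,\qquad H_B=\nabla^2K_B(\alpha_B,\beta_B),$$

$$q_B=\frac1{s_B}\sqrt{\frac{n}{2\pi\det H_B}}\;e^{-I_B}.$$

*Then*

$$\mathbf P\{J_n>\varepsilon\}\asymp\sum_{B\in\mathcal B_n}q_B.$$

The proof needs some notation and four lemmas. From now on $n$ is large. The letters $c,C$ denote positive constants independent of $n$, $j$ and $B$, and all limits are uniform in $B\in\mathcal B_n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

Set

$$\tau_n(r)=\frac1n\sum_{\lambda_j\le r}\lambda_j .$$

Realizing the $Z_j$ as the cell counts of a sample of Poisson$(n)$ size shows that $\sum_j\mathbf E|Z_j-\lambda_j|\le n\mathbf EJ_n+\sqrt n$. So by (4) there is $\delta\in(0,x)$ with

$$\sum_j\mathbf E(\lambda_j-Z_j)_+=\sum_j\mathbf E(Z_j-\lambda_j)_+\le n(x-\delta).\tag{5}$$

Since $\mathbf E(\lambda_j-Z_j)_+=\lambda_je^{-\lambda_j}$ for $\lambda_j\le1$, it follows that

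$$\tau_n(r)\le e^r(x-\delta)\le x-\delta/2\qquad(0<r\le\delta/4).\tag{6}$$

Given $B\subset L$, put $\xi_j=1\{Z_j<\lambda_j\}$ for $j\in S$ and $\xi_j=1\{j\in B\}$ for $j\in L$. Let

$$Y_j=\big(\xi_j(\lambda_j-Z_j),\,(1-\xi_j)(Z_j-\lambda_j)\big),\qquad D=(D^-,D^+)=\sum_jY_j.$$

Then $K_B$ is the cumulant generating function of $D$, and $D^+-D^-=\sum_jZ_j-n$.

The cell counts of the sample have the law of $(Z_j)$ given $\sum_jZ_j=n$, an event of probability $\pi_n\sim(2\pi n)^{-1/2}$. Let $\Omega_B$ be the event that $\{j\in L:Z_j<\lambda_j\}=B$. Then

$$\mathbf P\{J_n>\varepsilon\}=\sum_{B\subset L}P_B,\qquad P_B=\pi_n^{-1}\mathbf P\{D^-=D^+>nx,\ \Omega_B\}.\tag{7}$$

By Markov's inequality,

$$P_B\le\pi_n^{-1}e^{-F_B(\alpha,\beta)}\qquad(\alpha,\beta\ge0).\tag{8}$$

**Lemma 1.** *Let $\eta\le(1-x)/6$ and $B\in\mathcal B_n$. Then $F_B$ attains its maximum over $[0,\infty)^2$, and every maximizer satisfies $\delta^2/4\le\alpha,\beta\le C$. In particular $\nabla K_B=(nx,nx)$ there.*

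**Proof.** Choose $p\in[y_B,1-z_B]\cap[x+\eta,1-\eta]$; this set is nonempty by admissibility. For $\alpha,\beta\ge0$, the term of $K_B$ indexed by $j\in S$ is at least $\lambda_j\max\{h(-\alpha),h(\beta)\}$. Hence

$$F_B(\alpha,\beta)/n\le(\alpha+\beta)x-ph(-\alpha)-(1-p)h(\beta)\le1-\eta\alpha+x\beta-\eta h(\beta).\tag{9}$$

Since $F_B(0,0)=0$, maximizers exist and are uniformly bounded.

We recall a standard bound. If $|f(k+1)-f(k)|\le1$ for all $k$, $Z$ is Poisson$(\lambda)$ and $t\ge0$, then

$$\log\mathbf Ee^{t(f(Z)-\mathbf Ef(Z))}\le\lambda h(t).$$

Indeed, for a binomial $(N,\lambda/N)$ variable, expose the trials one at a time. Each martingale increment is a centered Bernoulli variable times a factor in $[-1,1]$, and contributes at most $(\lambda/N)h(t)$. Then let $N\to\infty$. Together with (5) and $h(-t)\le h(t)$, the bound gives

$$K_B(\delta,0)\le n\{\delta(x-\delta)+h(\delta)\}.$$

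The coordinates of each $Y_j$ are either nonnegative with product zero, or one of them vanishes identically. Their covariance under any tilt is therefore nonpositive, so $\partial_\alpha\partial_\beta K_B\le0$. At a maximizer with $\alpha<\delta$, convexity and $K_B(\alpha,0)\ge0$ give

$$nx\le\partial_\alpha K_B(\alpha,\beta)\le\partial_\alpha K_B(\alpha,0)\le\frac{K_B(\delta,0)}{\delta-\alpha}.$$

Thus $x\alpha\ge\delta^2-h(\delta)\ge\delta^2/4$. The argument for $\beta$ is the same. □

For $B\in\mathcal B_n$, fix such a maximizer $(\alpha,\beta)$ and put $a=e^{-\alpha}$, $b=e^\beta$, $s=\alpha+\beta$. Let $Q=Q_B$ be the law with density $\exp\{\alpha D^-+\beta D^+-K_B(\alpha,\beta)\}$. Under $Q$ the $Z_j$ are independent, and $D$ has mean $(nx,nx)$ and covariance matrix $H=H_B$.

For $j\in B$ the variable $Z_j$ is Poisson$(a\lambda_j)$, and for $j\in L\setminus B$ it is Poisson$(b\lambda_j)$. For $j\in S$, its probability at $k$ is proportional to the Poisson$(a\lambda_j)$ probability times $e^{s(k-\lambda_j)_+}$. It is also proportional to the Poisson$(b\lambda_j)$ probability times $e^{s(\lambda_j-k)_+}$. So every $Z_j$ lies stochastically between these two Poisson laws.

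**Lemma 2.** *If $\eta$ is small enough in terms of $x$ and $\delta$, then for every inadmissible $B\subset L$ there is $B'\in\mathcal B_n$ with*

$$F_B(\alpha_{B'},\beta_{B'})\ge I_{B'}+\eta n.$$

**Proof.** By (1), all cells have measure at most $\eta$. Below, $\alpha,\beta,a,b$ and $Q$ refer to $B'$. Note that

$$F_B(\alpha,\beta)-I_{B'}=n(y_{B'}-y_B)\{h(-\alpha)-h(\beta)\}.\tag{10}$$

Suppose first that $z_B>1-x-\eta$. Add cells to $B$ until $1-z_{B'}\in[x+2\eta,x+3\eta]$. Then $B'$ is admissible and $y_{B'}-y_B\ge\eta$. The equation $\mathbf E_QD^+=nx$ gives $z_{B'}(b-1)\le x$, so $b\le2/(1-x)$.

Take $r=\delta/4$. By stochastic ordering, and then by thinning and concavity, for $j\in S$ with $\lambda_j>r$ we have

$$\mathbf E_Q\min(Z_j,\lambda_j)\ge a\,\mathbf E\min(Z_j,\lambda_j)\ge ar\lambda_j/2.$$

For the last step, the Poisson expectation equals $\lambda_j(1-e^{-\lambda_j})$ if $\lambda_j\le1$, and is at least $\lambda_j-\sqrt{\lambda_j}/2$ otherwise. The equation $\mathbf E_QD^-=nx$ and (6) now yield

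$$3\eta\ge1-z_{B'}-x=\frac1n\sum_{j\in S}\mathbf E_Q\min(Z_j,\lambda_j)+ay_{B'}\ge\frac{ar}2\{1-z_{B'}-\tau_n(r)\}\ge\frac{ar\delta}4.$$

So $a\le48\eta/\delta^2$, and $h(-\alpha)-h(\beta)\ge1$ for small $\eta$.

Suppose next that $y_B>1-\eta$. Remove cells until $y_{B'}\in[1-3\eta,1-2\eta]$. Then $B'$ is admissible and $y_B-y_{B'}\ge\eta$. From $y_{B'}(1-a)\le x$ we get $a\ge(1-x)/2$. Also

$$nx=\mathbf E_QD^+\le\sum_{j\notin B'}\mathbf E_QZ_j\le3\eta bn.$$

So $h(\beta)-h(-\alpha)\ge1$ for small $\eta$. In both cases (10) gives the claim. □

We now fix $\eta$ as in Lemma 2, and so small that $x+\eta<p_*<1-\eta$. The next lemma adapts a device from the theory of concentration functions (Halász, 1977).

**Lemma 3.** *Let $\Psi,\Psi_0\ge0$ be continuous on $\mathbb R^2$ and let $H$ be positive definite. Suppose that*

$$\Psi_0(t-t')\le2\Psi(t)+2\Psi(t')\ \text{ for all }t,t',\qquad\Psi_0(t)\ge c_0\,t^THt\ \text{ for }|t|\le2/\kappa.$$

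*Then for every compact set $\mathcal C$ of diameter at most $2/\kappa$,*

$$\int_{\mathcal C}e^{-\Psi(t)}dt\le\frac{8\pi}{c_0\sqrt{\det H}}\exp\Big(-\frac12\min_{\mathcal C}\Psi\Big).$$

**Proof.** Let $t_0$ minimize $\Psi$ on $\mathcal C$. For $t\in\mathcal C$ we have $\Psi_0(t-t_0)\le4\Psi(t)$. Hence

$$\Psi(t)\ge\Psi(t_0)/2+c_0(t-t_0)^TH(t-t_0)/8,$$

and it remains to integrate. □

In the applications, the first hypothesis follows from

$$1-\cos(u-v)\le2(1-\cos u)+2(1-\cos v).\tag{11}$$

We next collect some estimates under $Q$. Each $j\in L$ may be split into several indices, with means in $(\ell/2,\ell]$ and with the same fixed value of $\xi_j$. This does not change the law of $D$. In the local estimates we therefore assume that all $\lambda_j\le\ell$.

Put $\theta_j=Q\{\xi_j=1\}$. Given $\xi_j=1$, the variable $Z_j$ is Poisson$(a\lambda_j)$, conditioned on $Z_j<\lambda_j$ if $j\in S$. Given $\xi_j=0$, it is Poisson$(b\lambda_j)$, conditioned on $Z_j\ge\lambda_j$ if $j\in S$.

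For $\lambda_j\ge1$ these conditioning events have probability at least $c$, by the inequalities of Markov and Cantelli. For $\lambda_j<1$, either $Z_j=0$ or all conditional moments of $Z_j-1$ are $O(\lambda_j)$. Hence, for each $\nu\ge2$,

$$\mathbf E_Q(|Y_j|\mid\xi_j)\le C(1+\lambda_j),\qquad\mathbf E_Q\big(|Z_j-\mathbf E_Q(Z_j\mid\xi_j)|^\nu\mid\xi_j\big)\le C_\nu\lambda_j\ell^{\nu/2-1}.\tag{12}$$

For bounded $\lambda_j$, the tilting weight is at least one and has bounded expectation. So for fixed $R$,

$$Q\{Z_j=k\}\ge c_R\,\mathbf P\{Z_j=k\}\qquad(\lambda_j\le R,\ k\ge0).\tag{13}$$

Let $\|u\|$ be the distance from $u$ to $2\pi\mathbb Z$, and put $\Phi(u)=\min(\|u\|^2,1/\ell)$. Fix $r\in(0,\delta/4]$. If either $\xi_j=1$ and $\lambda_j>1$, or $\xi_j=0$ and $\lambda_j>r$, then

$$1-|\mathbf E_Q(e^{iuZ_j}\mid\xi_j)|\ge c\lambda_j\Phi(u).\tag{14}$$

To see this, note that the conditional law gives mass at least $c/N$ to each of $N\ge2$ consecutive integers, where $N\asymp\sqrt{1+\lambda_j}$. For large $\lambda_j$, take the integers within $\sqrt{\lambda_j}$ to the right of $a\lambda_j$ or $b\lambda_j$. For bounded $\lambda_j$, take $\{0,1\}$ or $\{\lceil\lambda_j\rceil,\lceil\lambda_j\rceil+1\}$. One minus the squared modulus in (14) is therefore at least

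$$cN^{-2}\sum_{k,k'=1}^N\{1-\cos u(k-k')\}\ge c\min(N^2\|u\|^2,1),$$

which proves (14).

**Lemma 4.** *We have $t^THt\ge cn|t|^2$ for all $t$, and $\sqrt{\det H}\le n^2$. If $\zeta$ is a fixed continuous integrable function whose Fourier transform is supported in $[-1,1]$, then*

$$\mathbf E_Q[\zeta(D^--nx);D^+=D^-]=\frac{\int\zeta+o(1)}{2\pi\sqrt{\det H}}.$$

**Proof.** Let $\chi$ be the characteristic function of $D-(nx,nx)$ under $Q$. Put

$$\mathcal D=\{t=(v-u,u):|u|\le\pi,\ |v|\le1\}.$$

By Fourier inversion, the expectation in the lemma is

$$(2\pi)^{-2}\int_{\mathcal D}\hat\zeta(v)\chi(t)\,dt,\qquad\hat\zeta(0)=\int\zeta.\tag{15}$$

Let $Y_j'$ be an independent copy of $Y_j$, and put

$$\Psi=\sum_j\Psi_j,\qquad\Psi_j(t)=\tfrac12\mathbf E_Q\{1-\cos t\cdot(Y_j-Y_j')\}=\tfrac12\big(1-|\mathbf E_Qe^{it\cdot Y_j}|^2\big).$$

Then $|\chi|\le e^{-\Psi}$.

(a) *A global lower bound for $\Psi$.* Conditioning on $\xi_j$ and using (14), we obtain

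$$\Psi_j\ge c\theta_j\lambda_j\Phi(u-v)\quad(\lambda_j>1),\qquad\Psi_j\ge c(1-\theta_j)\lambda_j\Phi(u)\quad(\lambda_j>r).$$

Comparing the values $Z_j=0$ and $Z_j=1$ and using (13) gives

$$\Psi_j\ge c\lambda_j\Phi(u-\lambda_jv)\quad(\lambda_j\le1).$$

Each of these bounds is a weight times $\Phi(u-\gamma v)$, for some slope $\gamma\in[0,1]$. Consider the total weights

$$V^-=\sum_{\lambda_j>1}\theta_j\lambda_j,\qquad V^+=\sum_{\lambda_j>r}(1-\theta_j)\lambda_j,\qquad T_0=\sum_{\lambda_j\le r}\lambda_j,\qquad T_1=\sum_{r<\lambda_j\le1}\lambda_j.$$

The equations $\mathbf E_QD^\pm=nx$ and (12) give

$$V^-+T_0+T_1\ge nx,\qquad CV^++bT_0\ge nx.\tag{16}$$

By (6), $V^-+T_1\ge\delta n/2$, and by (13), $V^+\ge cT_1$. So both members of at least one of the pairs $(T_1,V^+)$, $(V^-,V^+)$, $(V^-,T_0)$ are at least $cn$.

In each pair, slopes $\gamma,\gamma'$ from the two families satisfy $|\gamma-\gamma'|\ge r$. On $\mathcal D$ we then have

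$$\|u-\gamma v\|+\|u-\gamma'v\|\ge r|v|,\qquad|u|\le\|u-\gamma v\|+|v|.$$

Hence $\Phi(u-\gamma v)+\Phi(u-\gamma'v)\ge c\min(|t|^2,1/\ell)$. Averaging over the two families gives

$$\Psi(t)\ge cn\min(|t|^2,1/\ell)\qquad(t\in\mathcal D).\tag{17}$$

Since $\Psi(t)\le t^THt/2$, this proves the lower bound on $H$. The upper bound follows from $\operatorname{tr}H\le C\sum_j\lambda_j(1+\lambda_j)\le Cn\ell$.

(b) *Behaviour near the origin.* We have $|Y_j-Y_j'|\le2\ell+Z_j+Z_j'$, and $Z_j+Z_j'$ is stochastically smaller than a Poisson$(2b\lambda_j)$ variable $X$. Moreover,

$$\mathbf E[(2\ell+X)^2;X>20b\ell]\le Ce^{-10b\ell}\,\mathbf E(e^X-1)\le C\lambda_je^{-6\ell}.$$

Take $\kappa=C_0\ell$ with $C_0$ a large constant. It follows that

$$\sum_j\mathbf E_Q[|Y_j-Y_j'|^2;|Y_j-Y_j'|>\kappa/2]\to0,$$

and the same holds with $Y_j-\mathbf E_QY_j$ in place of $Y_j-Y_j'$. Since $1-\cos w\ge w^2/4$ for $|w|\le2$, we get

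$$\Psi(t)\ge c\,t^THt\qquad(|t|\le2/\kappa).$$

Since $\kappa=o(\sqrt n)$, Lindeberg's theorem also gives $\chi(H^{-1/2}w)\to e^{-|w|^2/2}$ for each $w\in\mathbb R^2$.

(c) *Integration.* Tile the plane by squares of side $1/\kappa$ centered at the points $k/\kappa$, $k\in\mathbb Z^2$. On the central square, substitute $t=H^{-1/2}w$. By (b) and dominated convergence, this square contributes $(\hat\zeta(0)+o(1))/(2\pi\sqrt{\det H})$ to (15).

Only $O(\ell^2)$ other squares meet $\mathcal D$. By Lemma 3 with $\Psi_0=\Psi$, and by (17), they contribute at most

$$\frac C{\sqrt{\det H}}\Big(\sum_{k\ne0}e^{-cn|k|^2/\ell^2}+\ell^2e^{-cn/\ell}\Big)=\frac{o(1)}{\sqrt{\det H}}.\qquad\square$$

**Proof of Theorem 1.** The point given by Lemma 1 is a critical point of the concave function $F_B$, and $H_B$ is positive definite by Lemma 4. It is therefore the unique maximizer.

Let $B$ be admissible, and put

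$$f(w)=e^{-sw}1\{w>0\},\qquad W_B=\mathbf E_Q[f(D^--nx);D^+=D^-].$$

Chernoff's bound gives $Q(\Omega_B^c)\le ne^{-c\ell}$, which is negligible. Changing the measure in (7), we find

$$P_B=\pi_n^{-1}e^{-I_B}\{W_B+O(ne^{-c\ell})\}.\tag{18}$$

Lemma 4 applies to the functions

$$\zeta_+(w)=\frac{\sin^2(w/2)}{w^2}+\frac{\sin^2((w-1)/2)}{(w-1)^2},\qquad\zeta_-(w)=\Big(1-\frac{w^2}{A^2}\Big)\Big(\frac{\sin(w/4)}{w/4}\Big)^4$$

and to their translates. Choose $A$ so large that $\int\zeta_->0$. Since $\zeta_+(w)\ge c/(1+w^2)$ and $\zeta_-\le1_{(-A,A)}$, we have

$$e^{-2sA}\zeta_-(w-A)\le f(w)\le C\zeta_+(w).$$

Hence $W_B\asymp(\det H_B)^{-1/2}\ge n^{-2}$, and $P_B\asymp q_B$ uniformly in $B\in\mathcal B_n$.

If $B$ is inadmissible, then (8), Lemma 2 and (18) give

$$P_B\le\pi_n^{-1}e^{-I_{B'}-\eta n}\le Cn^2e^{-\eta n}P_{B'}\le Cn^2e^{-\eta n}\,\mathbf P\{J_n>\varepsilon\}.$$

There are at most $2^{n/\ell}$ such sets, so together they contribute $o(\mathbf P\{J_n>\varepsilon\})$ to (7). □

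**Remark 1.** Theorem 1 contains (3). Let $m_n=o(n)$, so that $\mathbf EJ_n\le\sqrt{m_n/n}\to0$. The theorem gives $\log\mathbf P\{J_n>\varepsilon\}=-\min_BI_B+o(n)$.

The maximum of the middle expression in (9) is $G(p)$. By (1), some admissible $B$ allows $p=p_*+o(1)$, so $\min_BI_B\le ng(\varepsilon)+o(n)$. Conversely, the maximizer for $p=p_*$ satisfies $h(\beta)-h(-\alpha)=G'(p_*)=0$. Each expectation in $K_B$ is at most $e^{\lambda_jh(-\alpha)}+e^{\lambda_jh(\beta)}$. Evaluating $F_B$ at this point gives $I_B\ge ng(\varepsilon)-m_n\log2$.

## 3. The exact constant

The factor left open in Theorem 1 depends on the fractional parts of the $\lambda_j$. We identify it when

$$\limsup_{n\to\infty}\tau_n(1)<\frac\varepsilon2,\qquad\lim_{r\downarrow0}\limsup_{n\to\infty}\tau_n(r)=0.\tag{19}$$

Since $\tau_n(r)\le rm_n/n$, this holds if $\limsup m_n/n<\varepsilon/2$. It holds trivially if all $\lambda_j>1$. It also holds if $\mathbf EJ_n\to0$, because $\tau_n(1)\le2\mathbf EJ_n$ for $n\ge2$, as one sees by counting empty cells.

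For $s>0$, define the function of period one

$$\psi_s(w)=\sum_{k\in\mathbb Z:\ w+k>0}e^{-s(w+k)}.$$

For $B\in\mathcal B_n$, write $\xi=(\xi_j)$ and

$$U=\sum_j\xi_j\lambda_j,\qquad M=(M^-,M^+)=\mathbf E_Q(D\mid\xi)-(nx,nx),\qquad\Lambda=\mathbf E_Q\operatorname{Cov}_Q(D\mid\xi).$$

Both $U$ and $M$ are affine functions of the independent Bernoulli variables $\xi_j$. With $\varphi_\Lambda$ the centered normal density of covariance $\Lambda$, put

$$\rho_B=s_B\,\frac{\mathbf E_Q[\psi_{s_B}(U-nx)\varphi_\Lambda(M)]}{\mathbf E_Q\varphi_\Lambda(M)}.$$

This is a weighted mean of values of $s_B\psi_{s_B}$, so

$$\frac{s_B}{e^{s_B}-1}\le\rho_B\le\frac{s_B}{1-e^{-s_B}}.$$

**Theorem 2.** *Assume (19) in addition to the conditions of Theorem 1. Then*

$$\mathbf P\{J_n>\varepsilon\}\sim\sum_{B\in\mathcal B_n}\rho_Bq_B.$$

*If $\lambda_j$ is an integer for every $j\in S$, then $\rho_B=s_B\psi_{s_B}(ny_B-nx)$. If instead, for some $R$ and every integer $k\ge1$,*

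$$\sum_{\lambda_j\le R}\lambda_j\sin^2(\pi k\lambda_j)\to\infty,\tag{20}$$

*then $\rho_B\to1$ uniformly in $B\in\mathcal B_n$.*

Put $\omega_j=\theta_j(1-\theta_j)$. By (12) we can write

$$M=\sum_j(\xi_j-\theta_j)d_j,\qquad|d_j|\le C(1+\lambda_j),$$

where $d_j=\mathbf E_Q(Y_j\mid\xi_j=1)-\mathbf E_Q(Y_j\mid\xi_j=0)$, and $d_j=0$ when $\xi_j$ is fixed. Then $\Gamma=\sum_j\omega_jd_jd_j^T$ is the covariance matrix of $M$, and $H=\Lambda+\Gamma$.

**Lemma 5.** *Let $\Lambda'$ be a symmetric matrix with $t^T\Lambda't\ge cn|t|^2$ for all $t$, and put $H'=\Lambda'+\Gamma$. Then*

$$\mathbf E_Q\varphi_{\Lambda'}(M)\sim\frac1{2\pi\sqrt{\det H'}}.$$

*Under (20), also $\mathbf E_Q[e^{2\pi ikU}\varphi_{\Lambda'}(M)]=o((\det H')^{-1/2})$ for every integer $k\ge1$.*

**Proof.** For $k\ge0$, Fourier inversion gives

$$\mathbf E_Q[e^{2\pi ikU}\varphi_{\Lambda'}(M)]=(2\pi)^{-2}\int_{\mathbb R^2}e^{-t^T\Lambda't/2}\,\mathbf E_Qe^{it\cdot M+2\pi ikU}\,dt.$$

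The integrand has modulus at most $e^{-\Theta_k(t)}$, where

$$\Theta_k(t)=\tfrac12t^T\Lambda't+\sum_j\omega_j\{1-\cos(2\pi k\lambda_j+t\cdot d_j)\}.$$

Take $\kappa=C_0\ell\ge\sup_j|d_j|$. Lemma 3 applies with $\Psi=\Theta_k$, $\Psi_0=\Theta_0$, the matrix $H'$ and $c_0=1/4$. Use the tiling from the proof of Lemma 4. On the square indexed by $l\in\mathbb Z^2$ we have $\Theta_k\ge cn|l|^2/\ell^2$.

For $k=0$, the noncentral squares therefore contribute $o((\det H')^{-1/2})$. The integrand is then the characteristic function of $M$ plus an independent normal vector. Since $|d_j|\le\kappa=o(\sqrt n)$, Lindeberg's theorem and dominated convergence apply on the central square as before. This gives the first claim.

For $k\ge1$, summing over all squares gives the bound

$$C(\det H')^{-1/2}\exp\big(-\tfrac14\inf_t\Theta_k(t)\big).$$

For $\lambda_j\le R$ we have $|d_j|\le C$. We also have $c\lambda_j\le\omega_j\le b\lambda_j$, by (13) and stochastic ordering. By (11),

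$$\sum_{\lambda_j\le R}\omega_j(1-\cos2\pi k\lambda_j)\le2\Theta_k(t)+Cn|t|^2\le C\Theta_k(t).$$

Thus (20) forces $\inf_t\Theta_k(t)\to\infty$. □

**Proof of Theorem 2.** Choose $r\le\delta/4$ so small that $b\tau_n(r)\le x/2$ for all admissible $B$ and large $n$. By (16) and (19), both $V^-$ and $V^+$ are at least $cn$.

Given $\xi$, the variables $D^-$ and $D^+$ are independent, and both take values in $U+\mathbb Z$. Thus $\Lambda=\operatorname{diag}(\sigma_-^2,\sigma_+^2)$. Letting $u\to0$ in (14), and using (12), we get $\sigma_\pm^2\asymp n$. Also,

$$W_B=\mathbf E_Q\sum_we^{-sw}\,Q\{D^-=nx+w\mid\xi\}\,Q\{D^+=nx+w\mid\xi\},\tag{21}$$

where $w$ runs over the positive points of $U-nx+\mathbb Z$.

Let $\mathcal G$ be the event that

$$\sum_{\lambda_j>1}\xi_j\lambda_j\ge\frac{V^-}2,\qquad\sum_{\lambda_j>r}(1-\xi_j)\lambda_j\ge\frac{V^+}2,\qquad|\operatorname{Var}_Q(D^\pm\mid\xi)-\sigma_\pm^2|\le n^{4/5}.$$

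Each of these quantities is a sum of independent terms with ranges at most $C\lambda_j$, and $\sum_j\lambda_j^2\le n^{3/2}$. By Hoeffding's inequality, $Q(\mathcal G^c)$ is negligible.

On $\mathcal G$ we need a conditional local limit theorem. We use Lemma 1 in Chapter V of Petrov (1975): if $\chi_0$ is the characteristic function of a standardized sum of independent variables with Lyapunov ratio $\mathcal L$, then

$$|\chi_0(u)-e^{-u^2/2}|\le16\mathcal L|u|^3e^{-u^2/3}\qquad(|u|\le1/(4\mathcal L)).$$

Here $\mathcal L\le C\sqrt{\ell/n}$ by (12). In the original scale, this covers the frequencies $|u|\le c/\sqrt\ell$. For the remaining $|u|\le\pi$, (14) bounds the conditional characteristic functions of $D^\pm$ by $e^{-cn/\ell}$. By inversion, the conditional point probabilities of $D^\pm$ differ from the normal density with the same mean and variance by $O(\sqrt\ell/n)$, uniformly.

For variances of order $n$, the normal density has derivative $O(n^{-1})$ in its argument and $O(n^{-3/2})$ in its variance. Therefore, on $\mathcal G$ and for $0<w\le n^{1/20}$, the product of the two probabilities in (21) is

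$$\varphi_\Lambda(M)+O(n^{-6/5}).\tag{22}$$

The terms with $w>n^{1/20}$ are negligible.

The error in (22) must be localized before we take expectations. Put $T=n^{11/20}$. Rosenthal's inequality bounds the $\nu$th absolute moment of a sum of independent centered variables by a constant times the variance to the power $\nu/2$, plus a constant times the sum of the $\nu$th absolute moments. With (12) it gives

$$\mathbf E_Q\big(|D^\pm-nx-M^\pm|^\nu\mid\xi\big)\le C_\nu n^{\nu/2}\qquad(\nu\ge2).$$

So when $\max|M^\pm|>T$ and $w\le n^{1/20}$, the product in (21) is negligible, and so is $\varphi_\Lambda(M)$. On the other hand, Lemma 5 with $\Lambda'=T^2\,\mathrm{Id}\ge\Lambda$ gives

$$Q\{\max|M^\pm|\le T\}\le CT^2\,\mathbf E_Q\varphi_{\Lambda'}(M)\le CT^2/\sqrt{\det H}.$$

Since $T^2n^{-6/5}=n^{-1/10}$ and $\sqrt{\det H}\le n^2$, we conclude that

$$W_B=\mathbf E_Q[\psi_s(U-nx)\varphi_\Lambda(M)]+O\Big(\frac{n^{-1/10}}{\sqrt{\det H}}\Big)\sim\frac{\rho_B}{2\pi s\sqrt{\det H}}.$$

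The last step is Lemma 5 with $\Lambda'=\Lambda$. By (18), $P_B\sim\rho_Bq_B$ uniformly. The inadmissible sets were dealt with in the proof of Theorem 1, so the main assertion follows.

In the integer case, $U\equiv ny_B\pmod1$, which gives the stated value of $\rho_B$. Under (20), reweight $Q$ by $\varphi_\Lambda(M)$ and normalize. By Lemma 5, every nonzero Fourier coefficient of the law of $U-nx$ modulo one then tends to zero, so this law tends to the uniform one. The function $s\psi_s$ is bounded, has one jump per period, has mean one, and depends continuously on $s$ in the supremum norm. Hence $\rho_B\to1$. □

The freedom in the choice of $\ell$ gives two simple special cases.

**Corollary 1.** *Assume (4) and $\max_j\mu(A_{n,j})=o(n^{-1/2})$. Put*

$$K(\alpha,\beta)=\sum_j\log\mathbf Ee^{\alpha(\lambda_j-Z_j)_++\beta(Z_j-\lambda_j)_+},$$

*and let $(\alpha,\beta)$ solve $\nabla K=(nx,nx)$. Then*

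$$\mathbf P\{J_n>\varepsilon\}\asymp\frac1{\alpha+\beta}\sqrt{\frac n{2\pi\det\nabla^2K(\alpha,\beta)}}\;e^{K(\alpha,\beta)-(\alpha+\beta)nx}.$$

*Under (19) and (20), the ratio of the two sides tends to one.*

**Proof.** Choose $\ell\ge\max_j\lambda_j$, so that $L$ is empty. □

**Corollary 2.** *Assume (1) and $n\min_j\mu(A_{n,j})/\log n\to\infty$. For every $0<\varepsilon<2$ and all sufficiently small $\eta>0$,*

$$\mathbf P\{J_n>\varepsilon\}\sim\sum_A\frac{\psi_{s(p)}(np-nx)\,e^{-nG(p)}}{\sqrt{2\pi n(p-x)(1-p+x)}},\qquad s(p)=\log\frac{p(1-p+x)}{(1-p)(p-x)},$$

*where the sum is over the unions $A$ of cells with $p=\mu(A)\in[x+\eta,1-\eta]$.*

**Proof.** Here $m_n=o(n)$, so (4) and (19) hold. Choose $\ell<\min_j\lambda_j$, so that $S$ is empty. For $y_B=p$, the saddle point is $a=(p-x)/p$, $b=(1-p+x)/(1-p)$. This gives $I_B=nG(p)$ and $H_B=n\operatorname{diag}(p-x,1-p+x)$. Apply the integer case of Theorem 2. □

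**Remark 2.** When $S$ is empty, omitting $\Omega_B$ from (7) turns $P_B$ into $\mathbf P\{\mu(A)-\mu_n(A)>x\}$, where $A$ is the union of the cells in $B$. Estimates (8) and (18) remain valid. Under the conditions of Corollary 2, the union bound is therefore asymptotically exact:

$$\mathbf P\{J_n>\varepsilon\}\sim\sum_A\mathbf P\{\mu(A)-\mu_n(A)>\varepsilon/2\},$$

with the sum taken over all unions of cells.

**Remark 3.** Condition (19) fails for $m_n\ge n$ equiprobable cells. In that case $J_n$ is $2/m_n$ times the number of empty cells, and $\Lambda$ is singular. Theorem 1 still applies under (4), but we do not identify the bounded factor when (19) fails.

## 4. Equiprobable cells

Now let $\mu(A_{n,j})=1/m$ for $j=1,\dots,m=m_n$. Put

$$\mathcal E(p)=-p\log p-(1-p)\log(1-p),\qquad G_n=G-\frac mn\mathcal E,$$

and let $p_n$ minimize $G_n$ on $[x+\eta,1-\eta]$. Put also

$$s_*=s(p_*),\qquad\sigma_n^2=\frac{m^2}{nG''(p_*)},\qquad c_*=\frac1{2\pi\sqrt{p_*(1-p_*)(p_*-x)(1-p_*+x)}}.$$

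**Theorem 3.** *Let the cells be equiprobable, let $m\to\infty$, and assume (2). For every $0<\varepsilon<2$ and all sufficiently small $\eta>0$,*

$$\mathbf P\{J_n>\varepsilon\}\sim\frac{c_*}{\sqrt{nm}}\sum_{k:\ x+\eta\le k/m\le1-\eta}\psi_{s_*}(kn/m-nx)\,e^{-nG_n(k/m)}.\tag{23}$$

*In particular,*

$$\log\mathbf P\{J_n>\varepsilon\}=-ng(\varepsilon)+m\mathcal E(p_*)+O\Big(\frac{m^2}n+\frac n{m^2}+\log n\Big).\tag{24}$$

*If moreover $m^3/n\to\infty$ and $m$ divides $n$, then*

$$\mathbf P\{J_n>\varepsilon\}\sim c_*\sqrt{\frac{2\pi}{G''(p_*)}}\;\frac{\sqrt m}n\;\psi_{s_*}(-nx)\,\vartheta_n\,e^{-nG_n(p_n)},\tag{25}$$

*where*

$$\vartheta_n=\sum_{l\in\mathbb Z}e^{-2\pi^2l^2\sigma_n^2}\cos(2\pi lmp_n).$$

*If instead $\operatorname{dist}(ln,m\mathbb Z)/\sqrt n\to\infty$ for every integer $l\ge1$, then (25) holds with $\psi_{s_*}(-nx)\vartheta_n$ replaced by $1/s_*$.*

**Proof.** Apply Corollary 2 together with Stirling's formula

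$$\binom mk\sim\frac{e^{m\mathcal E(p)}}{\sqrt{2\pi mp(1-p)}},\qquad p=k/m,$$

which is uniform on $[x+\eta,1-\eta]$. On this interval $c\le G_n''\le C$, and $|G_n'''|\le C$. Consequently

$$p_n=p_*+O(m/n),\qquad nG_n(p_n)=ng(\varepsilon)-m\mathcal E(p_*)+O(m^2/n).$$

The term nearest to $p_n$ has exponent $nG_n(p_n)+O(n/m^2)$. Terms with $k/m$ outside a fixed neighbourhood of $p_*$ are exponentially smaller in $n$. We may therefore evaluate the continuous factors at $p_*$. This proves (23) and (24).

Suppose that $m^3/n\to\infty$, and put $\Delta=n^{-1/2}+m^{-1}$. For fixed $R$ and $|k/m-p_n|\le R\Delta$, Taylor's formula gives

$$nG_n(k/m)=nG_n(p_n)+\frac{(k-mp_n)^2}{2\sigma_n^2}+O(m\Delta^2+n\Delta^3),$$

and the error tends to zero. By the bounds on $G_n''$, the other terms form a fraction of the sum that tends to zero as $R\to\infty$, uniformly in large $n$. The same holds for the corresponding Gaussian sum. So the sum in (23) is equivalent to

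$$e^{-nG_n(p_n)}\sum_{k\in\mathbb Z}\psi_{s_*}(kn/m-nx)\,e^{-(k-mp_n)^2/(2\sigma_n^2)}.$$

If $m$ divides $n$, the factor $\psi_{s_*}$ is constant, and Poisson summation gives (25).

The last hypothesis implies $m/\sqrt n\to\infty$, and hence $\sigma_n\to\infty$. The Gaussian weights then have total mass equivalent to $\sqrt{2\pi}\,\sigma_n$. By Poisson summation, their weighted mean of $e^{2\pi ilkn/m}$ has modulus at most

$$C\sum_{l'\in\mathbb Z}e^{-2\pi^2\sigma_n^2(l'-ln/m)^2},$$

which tends to zero for each $l\ge1$. Thus $kn/m$ is asymptotically uniform modulo one, and the weighted mean of $\psi_{s_*}$ tends to $1/s_*$. □

**Remark 4.** The factor $\vartheta_n$ tends to one if $m/\sqrt n\to\infty$. When $m\asymp\sqrt n$, it depends on the fractional part of $mp_n$. The order $\sqrt n$ is thus the point at which the discreteness of the number of underfilled cells begins to affect the size of the test.

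**Example 1** (*Testing for uniformity*). Divide $(0,1)$ into $m\asymp n^{2/5}$ equal intervals. By (24), the size of the $L_1$ test is

$$\exp\{-ng(\varepsilon)+m\mathcal E(p_*)+O(n^{1/5})\},$$

and (23) gives it up to a factor $1+o(1)$.

We have $p_*>1/2$. This is clear if $x\ge1/2$, and otherwise it follows from

$$G'(1/2)=4x-\log\frac{1+2x}{1-2x}<0.$$

Hence $0<\mathcal E(p_*)<\log2$. The approximation $e^{-ng(\varepsilon)}$ suggested by (3) is too small, and the bound $2^me^{-ng(\varepsilon)}$ is too large, each by a factor exponential in $m$.
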